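# Bias-Optimal Vol-of-Vol Estimation: The Smallest Attainable Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toscano and Recchioni (2020) cancel the leading bias term of a realized vol-of-vol estimator in the CIR model without leverage, using a window that depends on the unknown vol-of-vol. We determine how small the bias of an arbitrary estimator can be. In the Heston model, among all estimators that converge at the rate $N^{-1/4}$, the smallest worst-case bias is $\exp\{-\Theta(N^{1/4}\log N)\}$. With microstructure noise and the rate $N^{-1/8}$, it is $\exp\{-\Theta(N^{1/8}\log N)\}$. Both orders are attained, under leverage and price drift, by an explicit estimator that uses no parameter of the price or volatility dynamics. We also obtain matching bounds for non-parametric classes of any smoothness, and prove the bias formula conjectured by Toscano and Recchioni for the CKLS model.

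## 1 Introduction

Daily estimates of the volatility of volatility (vol-of-vol) are commonly pooled over many days, for example to calibrate a model. Pooling reduces the sampling error but leaves the bias unchanged, so the bias eventually limits the accuracy.

Let $p$ be a log-price with spot variance $\nu$, and let $\Xi:=\langle\nu,\nu\rangle_{[\tau,\tau+h]}$ be the integrated vol-of-vol. Prices are recorded on $[0,T]$ at the multiples of $\delta:=h/N$. The times $\tau>0$ and $T\ge\tau+h$ are fixed and belong to this grid.

Barndorff-Nielsen and Veraart (2009) gave the first consistent estimator of $\Xi$. The bias-corrected estimators of Vetter (2015), Aït-Sahalia and Jacod (2014, Chapter 8) and Toscano et al. (2022) converge at the rate $N^{-1/4}$, which is optimal (Hoffmann (2002)). Li et al. (2022) reach $N^{-1/8}$ with noisy prices, and Liu (2026) finds the minimax rates under jumps. These results concern the size or the limit law of the error. For the bias, they need only that it does not dominate the sampling error.

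Toscano and Recchioni (2020), henceforth TR, study the finite-sample bias itself, for the following estimator.

**Definition 1 (Pre-estimated spot-variance based realized variance).** Let $W=k\delta\le\tau$ and $\Delta=l\delta$, where $k$, $l$ and $h/\Delta$ are positive integers. Let $\hat\nu(t)$ be the sum of the squared returns in $[t-W,t]$, divided by $W$. Then
$$PSRV:=\sum_{i=1}^{h/\Delta}\big[\hat\nu(\tau+i\Delta)-\hat\nu(\tau+(i-1)\Delta)\big]^2 .$$

TR assume that $\nu$ is a CIR process with diffusion parameter $\gamma$, and exclude leverage and price drift. They take overlapping windows, $W>\Delta$, with $k\approx\kappa\delta^b$. For $b\ge-1/2$, their Theorem 1 identifies the leading term of the bias, as first $\Delta$ and then $h$ tend to zero, as
$$\Big(\frac{4E[\nu(\tau)]^2}{\kappa^2\delta^{1+2b}}-\gamma^2E[\nu(\tau)]\Big)h. \tag{1}$$
This leads to the rule $b=-1/2$, $\kappa=2\sqrt{\nu(\tau)}/\gamma$. The rule removes one term of the bias and depends on the quantity being estimated. It does not remove the bias due to noise, and TR extend it to other models only as a conjecture.

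We ask what the smallest bias is over *all* estimators with a given mean squared error (MSE), and we answer with matching upper and lower bounds. To our knowledge, no earlier estimator of $\Xi$ has been shown to have a bias smaller than every power of $N^{-1}$, and no lower bound of this kind was known.

## 2 Outline of the paper

Section 3 states the assumptions and verifies them for the Heston and CKLS models.

Section 4 first extends (1) to general continuous models, with a non-asymptotic remainder (Theorem 1). It then introduces a new estimator and bounds its bias and MSE (Theorem 2). Finally, it shows that this bias is optimal in the Heston model, and already in the submodel studied by TR (Theorem 3).

Section 5 solves the same problem for non-parametric classes (Theorem 4). Section 6 concludes, and all proofs are in Appendix A.

The estimator draws on several known ideas. Its basic product generalizes the corrected squared return of Zhou (1996), and noise is reduced by pre-averaging (Jacod et al. (2009)). Cancelling bias by combining scales is Richardson extrapolation, used for other volatility functionals by Zhang (2006) and Li et al. (2019). Our scales mix quadratic spacing, familiar from stable polynomial interpolation (see Platte et al. (2011)), with the geometric spacing of Seeley (1964).

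Bias–variance lower bounds valid for all estimators were obtained in other models by Low (1995) and by Derumigny and Schmidt-Hieber (2023). Ours use higher derivatives of the likelihood, as in Bhattacharyya (1946), after conditioning on the volatility, as in Hoffmann (2002) and Liu (2026).

## 3 Preliminary results

We write $\|\cdot\|_q$ for the $L^q$ norm. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $N$, on the noise level or on the tuning parameters.

**Assumption 1 (Data-generating process).** On a filtered probability space satisfying the usual conditions,
$$dp(t)=\mu(t)\,dt+\sqrt{\nu(t)}\,dB(t),\qquad d\nu(t)=a(t)\,dt+dM(t),$$
where $\nu\ge0$, $B$ is a Brownian motion, and $M$ is a continuous martingale with $d\langle M,M\rangle=\xi\,dt$ and $d\langle p,M\rangle=\zeta\,dt$. For a constant $K$ and all $s,t\in[0,T]$,
$$\|H(t)\|_8\le K\quad (H=\mu,\nu,a,\xi,\zeta),\qquad \|H(t)-H(s)\|_8\le K|t-s|^{1/2}\quad(H=\mu,\xi,\zeta).$$

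Thus $\Xi=\int_\tau^{\tau+h}\xi(t)\,dt$, and leverage is allowed.

**Assumption 2 (Microstructure noise).** We observe $\tilde p(t)=p(t)+\eta(t)$ on the grid. Given $\mathcal F_T$, the variables $\eta(t)$ are independent and centered, with variances at most $\omega^2$. The bound $\omega\in[0,1]$ is known.

The case $\omega=0$ is that of noise-free prices. The two cases are treated together through
$$\varepsilon:=\max\{\delta,\ \omega\sqrt\delta\}.$$

The attainable bias depends on the smoothness of a moment function. For $0\le t_1<t_2\le t_3<t_4\le T$, put
$$R(t_1,t_2):=\frac{(p(t_2)-p(t_1))^2}{t_2-t_1},\qquad \Gamma(t_1,t_2,t_3,t_4):=E[R(t_1,t_2)R(t_3,t_4)].$$

**Assumption 3 (Smoothness of order $m\ge1$ with constant $L$).** There is a $C^{m+1}$ function $G$ on $\{0\le t_1\le\dots\le t_4\le T\}$ whose partial derivatives of order $m+1$ are bounded by $L$, and
$$|\Gamma-G|\le L\,(t_4-t_1)^{m+1}/(m+1)!.$$

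In the simplest case $G=\Gamma$. The assumption concerns expectations only; the paths of $\nu$ keep their Brownian roughness.

The main example is the CKLS model
$$dp=(\mu_0+\mu_1\nu)\,dt+\sqrt\nu\,dB,\qquad d\nu=\theta(\alpha-\nu)\,dt+\gamma\nu^\beta dZ,\qquad d\langle B,Z\rangle=\rho\,dt, \tag{2}$$
where $p(0)=0$ and $\nu(0),\theta,\alpha,\gamma$ are positive constants. The case $\beta=1/2$ is the Heston model.

**Lemma 1.** *For $\beta\in[1/2,1]$, model (2) satisfies Assumption 1, and Assumption 3 of every order. For $\beta=1/2$ and parameters in a bounded set, there are $K$ and $L$, common to all these models, such that Assumption 1 holds with constant $K$ and Assumption 3 holds for every $m$ with constant $L^m$.*

*Proof.* See Appendix A.

## 4 Analytic results

### 4.1 The PSRV with overlapping windows

**Theorem 1.** *Let Assumption 1 hold, with no noise, and let $\Delta\le W$. Then*
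$$\Big|E[PSRV-\Xi]-\int_\tau^{\tau+h}\Big(\frac{4\delta}{W^2}E[\nu(t)^2]-E[\xi(t)]\Big)dt\Big|\le C\,h\,\frac{\Delta}{W},$$
*where $C$ depends only on $K$ and $T$.*

*Proof.* See Appendix A.

**Remark 1.** For $k=\kappa\delta^b$ we have $4\delta/W^2=4/(\kappa^2\delta^{1+2b})$. Freezing the integrand at $\tau$ gives (1), with the square placed inside the expectation. In model (2) we have $\xi=\gamma^2\nu^{2\beta}$, so we also obtain the leading term conjectured in Section 5 of TR, for all $\beta\in[1/2,1]$.

**Remark 2.** For $\beta>1$ the conjecture has no finite counterpart, because $E[\Xi]=\infty$. Suppose otherwise. Then $y(t):=E[\nu(t)^2\mid\nu(\tau)]$ is a.s. finite on $[\tau,\tau+h]$, and Itô's formula and Jensen's inequality give $y'\ge\gamma^2y^\beta-2\theta y$. This forces $y$ to explode before $\tau+h$ whenever $\nu(\tau)$ is large enough, which happens with positive probability.

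By Theorem 1, if $W=\kappa\sqrt\delta$ and $\Delta/W\to0$, the mean of the PSRV tends to $4\kappa^{-2}E\int_\tau^{\tau+h}\nu^2dt$. A given $\kappa$ therefore removes the bias only in the models for which this number happens to equal $E[\Xi]$. To make the bias small over a whole family of models, we need another construction.

### 4.2 An estimator based on nested windows

For a process $X$ and $w>0$, define the product of nested increments
$$\mathcal N_wX(t):=\frac1w\,[X(t)-X(t-3w)]\,[X(t-w)-X(t-2w)].$$
If $X$ is a martingale, this has the same mean as $w^{-1}\langle X,X\rangle_{[t-2w,t-w]}$. The two factors involve different values of $X$, so independent measurement errors do not affect the mean. We apply this product first to prices and then to spot variance estimates.

**Definition 2 (Spot estimators at scale $r$).** Let $\ell:=\lceil\varepsilon/\delta\rceil$, let $k\ge1$ be an integer and, from now on, let $W:=4k\ell\delta$. For an integer $r\ge1$, put
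$$\bar p_r(t):=\frac1\ell\sum_{j=0}^{\ell-1}\tilde p(t-jr\delta),\qquad Y_r:=\mathcal N_{r\ell\delta}\,\bar p_r,$$
$$\hat\nu_r(t):=\frac1k\sum_{j=0}^{k-1}Y_r(t-4jr\ell\delta),\qquad U_r:=\mathcal N_{rW}\,\hat\nu_r .$$

We extrapolate $U_r$ to the scale $r=0$. For an integer $J\ge1$, let $\mathcal R_J$ be the set of integers in $[1,J^2]$ that are perfect squares or powers of two. For $r\in\mathcal R_J$, put
$$\Lambda_r(x):=\prod_{s\in\mathcal R_J\setminus\{r\}}\frac{s-x}{s-r},\qquad \lambda_r:=\Lambda_r(0),\qquad \bar\lambda_r:=\int_0^1\Lambda_r(x)\,dx .$$
By Lagrange interpolation, every polynomial $P$ of degree less than $J$ satisfies
$$\sum_r\lambda_rP(r)=P(0),\qquad\sum_r\bar\lambda_rP(r)=\int_0^1P(x)\,dx. \tag{3}$$

**Definition 3 (Nested-window estimator).** For $5J^2W\le\tau$,
$$\widehat\Xi:=\delta\sum_{i=1}^N\ \sum_{r,r'\in\mathcal R_J}\lambda_r\bar\lambda_{r'}\,U_r\big(\tau+(i-r')\delta\big).$$

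Like the PSRV, this estimator uses prices before $\tau$ and none after $\tau+h$. The set $\mathcal R_J$ is chosen so that the weights decay rapidly, uniformly in $J$.

**Lemma 2.** *We have $|\bar\lambda_r|\le|\lambda_r|$. Moreover, for all $J,m\ge1$,*
$$\sum_{r\in\mathcal R_J}|\lambda_r|\,r^m\le\min\{C_m,\ C_*\,m!\,(2J)^m\},$$
*where $C_m$ depends only on $m$ and $C_*$ is an absolute constant.*

*Proof.* See Appendix A.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $5J^2W\le\tau$.*

*(a) With $C$ depending only on $K$ and $T$, and in particular not on $J$,*
$$E[(\widehat\Xi-\Xi)^2]\le C\Big(W+\frac{\varepsilon^2}{W^3}\Big).$$

*(b) If Assumption 3 holds with order $m\le J$ and constant $L$, then*
$$|E[\widehat\Xi-\Xi]|\le hL\,\min\{C_mW^m,\ C_*(32JW)^m\},$$
*where $C_m$ depends only on $m$ and $C_*$ is an absolute constant.*

*Proof.* See Appendix A.

**Remark 3.** Take $W\asymp\sqrt\varepsilon$ and the largest admissible $J$, namely
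$$J^*:=\big\lfloor\sqrt{\tau/(5W)}\big\rfloor .$$
The root MSE is then $O(N^{-1/4})$ without noise and $O(N^{-1/8})$ with noise. In every model of Lemma 1, the bias is smaller than any power of $N^{-1}$. The noise contributes exactly zero to the bias, so the drift parameters of $\nu$, which prevent a noise correction in TR, need not be estimated.

**Remark 4.** Part (b) also covers the regime of TR, in which $\omega=0$, $N$ is fixed, $h\to0$ and $W\asymp\sqrt\delta$. There it gives a bias of $O(h^{1+m/2})$ for every $m$. The remainder in TR, with $\gamma$ known, includes a term $O(h^{3/2})$.

### 4.3 The smallest attainable bias in the Heston model

An estimator is any measurable function $S$ of all the prices observed on $[0,T]$. For a family of models $\mathcal P$, define
$$\mathcal B(\mathcal P,V):=\inf\Big\{\sup|E[S-\Xi]|\ :\ \sup E[(S-\Xi)^2]\le V\Big\}.$$
Both suprema run over $\mathcal P$ and over the noises allowed by Assumption 2. The answer depends on $N$, $\omega$ and $V$ through the single number
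$$Q:=(V/\varepsilon^2)^{1/6}.$$

**Theorem 3.** *Let $\mathcal H$ be a family of Heston models with parameters in a bounded set. Suppose that, for some $\alpha>0$, $\gamma_1>0$ and $0<\theta_0<\theta_1$, it contains all the models with*
$$\mu_0=\mu_1=\rho=0,\qquad\nu(0)=\alpha,\qquad\theta\in[\theta_0,\theta_1],\qquad\gamma\in(0,\gamma_1]. \tag{4}$$
*Then there are $c,C,C_0,N_0>0$ such that, for $N\ge N_0$, $\omega\in[0,1]$ and $C_0\sqrt\varepsilon\le V\le1$,*
$$\exp(-CQ\log Q)\le\mathcal B(\mathcal H,V)\le\exp(-cQ\log Q).$$
*The upper bound is attained by $\widehat\Xi$ with $W\asymp Q^{-2}$ and $J=J^*$.*

*Proof.* See Appendix A.

For $V=C_0\sqrt\varepsilon$, we have $Q\asymp N^{1/4}$ without noise and $Q\asymp N^{1/8}$ for fixed $\omega>0$. These are the orders stated in the abstract. The lower bound uses only the models (4), which for small $\gamma_1$ are among those considered by TR. Hence leverage and price drift do not change the order of the exponent.

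## 5 Generalization to non-parametric classes

Let $\mathbf L=(L_m)_{m\ge1}$ be any sequence in $[8,\infty]$ with $L_1<\infty$. Let $\mathcal P(K,\mathbf L)$ consist of the models that satisfy Assumption 1 with constant $K$, and Assumption 3 of order $m$ with constant $L_m$ whenever $L_m<\infty$. Define the non-decreasing function
$$\Psi(w):=\min_{1\le m\le w^{-1/2}}L_m\,(mw)^m,\qquad0<w\le1 .$$

**Theorem 4.** *Let $K\ge K_0$, where $K_0$ depends only on $T$. There are $c,C,C_0,N_0>0$ such that, for $N\ge N_0$, $\omega\in[0,1]$ and $C_0\sqrt\varepsilon\le V\le1$,*
$$c\,\Psi(cQ^{-2})\le\mathcal B(\mathcal P(K,\mathbf L),V)\le C\,\Psi(CQ^{-2}).$$
*The upper bound is attained by $\widehat\Xi$ with $W\asymp Q^{-2}$ and a suitable $J$.*

*Proof.* See Appendix A.

Evaluating $\Psi$ gives the following orders for the smallest bias.

| Class | General $V$ and $\omega$ | No noise, $V\asymp N^{-1/2}$ |
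|---|---|---|
| $L_m<\infty$ exactly for $m\le s$ | $(\varepsilon^2/V)^{s/3}$ | $N^{-s/2}$ |
| $L_m=L^m\,m!$ | $\exp\{-\Theta(Q)\}$ | $\exp\{-\Theta(N^{1/4})\}$ |
| $L_m=L^m$ | $\exp\{-\Theta(Q\log Q)\}$ | $\exp\{-\Theta(N^{1/4}\log N)\}$ |

**Remark 5.** The single choice $J=J^*$ attains all three rows, without knowledge of $s$ or $L$. Indeed, apply Theorem 2(b) with $m=s$, with $m=\lfloor cJ^*\rfloor$ for a small $c$, and with $m=J^*$, respectively.

**Remark 6.** The lower bound in Theorem 3 uses small values of $\gamma$. The one in Theorem 4 is proved near a fixed model with non-zero vol-of-vol.

## 6 Conclusions

The bias formula of TR holds in general continuous models with leverage, but the cancellation it suggests requires knowledge of the vol-of-vol. Nested windows and a stable extrapolation remove the bias to all orders without that knowledge, and keep the rates $N^{-1/4}$ and $N^{-1/8}$. Up to the constants in Theorems 3 and 4, no estimator with the same MSE has a smaller worst-case bias.

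We have not identified the exact constants in the exponents, and we do not treat jumps. Like other bias-corrected estimators, $\widehat\Xi$ can be negative. Its limit law and its numerical performance remain to be studied.

## Appendix A. Proofs

We write $E_s:=E[\,\cdot\mid\mathcal F_s]$, and $O_q(x)$ for a random variable with $L^q$ norm at most $Cx$. Under Assumption 1, the Burkholder–Davis–Gundy inequality shows that the increments of $p$, $\nu$ and $M$ over an interval of length $e$ are $O_8(\sqrt e)$.

### Lemma 1

The generator of $(p,\nu)$ is
$$\mathcal L=(\mu_0+\mu_1v)\partial_x+\tfrac12v\,\partial_x^2+\theta(\alpha-v)\partial_v+\tfrac12\gamma^2v^{2\beta}\partial_v^2+\rho\gamma v^{\beta+1/2}\partial_x\partial_v .$$
The coefficients of (2) grow at most linearly, so all positive moments are bounded on $[0,T]$, uniformly over bounded parameter sets. The processes $\xi=\gamma^2\nu^{2\beta}$ and $\zeta=\rho\gamma\nu^{\beta+1/2}$ involve powers of $\nu$ of order at least one. Assumption 1 follows by the mean value theorem and Hölder's inequality.

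**I) The case $\beta=1/2$.** The operator $\mathcal L$ does not increase the degree of a polynomial. On polynomials of degree at most four, the semigroup is therefore the matrix exponential $\mathcal S_t=\exp(t\mathcal L)$, as in Cuchiero et al. (2012). For a polynomial $f(v)$ of degree at most two, put
$$\mathcal T_tf(v):=t^{-1}\mathcal S_t(x^2f)(0,v)=\int_0^1\big[\mathcal S_{yt}\mathcal L(x^2f)\big](0,v)\,dy .$$
By the Markov property,
$$\Gamma(t_1,t_2,t_3,t_4)=\big(\mathcal S_{t_1}\mathcal T_{t_2-t_1}\mathcal S_{t_3-t_2}\mathcal T_{t_4-t_3}1\big)(\nu(0)).$$
The $j$-th time derivative of each of the four factors has norm at most $C^{j+1}$. Hence Assumption 3 holds with $G=\Gamma$ and constant $L^m$.

**II) The case $1/2<\beta\le1$.** For $q<0$ we have $\mathcal Lv^q\le Cv^q$, because the negative term $q\theta\alpha v^{q-1}$ dominates $v^{q+2\beta-2}$ near zero. So all negative moments of $\nu$ are also bounded on $[0,T]$.

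The span of the functions $x^iv^q$, with $i\in\mathbb N_0$ and $q\in\mathbb R$, is invariant under $\mathcal L$. Dynkin's formula can therefore be iterated on it. Let $\mathcal A$ be the span of the powers $v^q$. For $f\in\mathcal A$, both $E_s[f(\nu(s+e))]$ and $E_s[R(s,s+e)f(\nu(s+e))]$ have the form
$$\sum_{j=0}^me^jf_j(\nu(s))+O_2(e^{m+1}),\qquad f_j\in\mathcal A.$$
Apply this on $[t_3,t_4]$, then on $[t_2,t_3]$, then on $[t_1,t_2]$. We get $\Gamma=G+O((t_4-t_1)^{m+1})$, where $G$ is a polynomial in the three gaps with coefficients $E[f(\nu(t_1))]$, $f\in\mathcal A$. These coefficients are smooth in $t_1$, again by Dynkin's formula. ∎

### An auxiliary result on returns

**Lemma 3.** *Let Assumption 1 hold, let $s\le u\le u'\le s+e\le T$, and put $X:=p(u')-p(u)$. Then*

*(i) $E_s[X^2]=(u'-u)\nu(s)+O_4(e^2)$;*

*(ii) $E_s[X^2(M(s+e)-M(s))]=O_2(e^2)$;*

*(iii) $E[(p(s+e)-p(s))^4]=3e^2E[\nu(s)^2]+O(e^3)$.*

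*Proof.* Put $X_t:=p(t)-p(u)$. For $H=\mu,\nu,\zeta$ and $t\in[u,s+e]$,
$$E_u[X_tH(t)]=E_u[X_t(H(t)-H(u))]+H(u)\,E_u\!\int_u^t\mu=O_4(e). \tag{5}$$
By Itô's formula,
$$X^2=\int_u^{u'}(\nu+2X_t\mu)\,dt+2\int_u^{u'}X_t\sqrt\nu\,dB.$$
Claim (i) follows from (5) and $E_s[\nu(t)]=\nu(s)+O_4(e)$.

For (ii), the first integral equals $(u'-u)\nu(s)+O_4(e^{3/2})$. The second has covariation $2\int_u^{u'}X_t\zeta\,dt$ with $M$, and (5) applies.

For (iii), take $u=s$. By (5),
$$E_s[X_t^3]=3\int_s^tE_s[X_y^2\mu(y)+X_y\nu(y)]\,dy=O_2(e^2),$$
so $E[X_t^3\mu(t)]=O(e^2)$. By (i) and (ii), $E[X_t^2\nu(t)]=(t-s)E[\nu(s)^2]+O(e^2)$. It remains to integrate $E[4X_t^3\mu(t)+6X_t^2\nu(t)]$ over $[s,s+e]$. ∎

### Theorem 1

Put $s_j:=(j-1)\delta$, $R_j:=R(s_j,s_{j+1})$ and $D_j:=R_j-E_{s_j}[R_j]$. Lemma 3 gives
$$R_j=\nu(s_j)+D_j+O_2(\delta),\qquad E[D_j^2]=2E[\nu(s_j)^2]+O(\delta).$$
It also gives $E[D_j(M(s_i)-M(s_{i'}))]=O(\delta)$ for all $i,i'$, since only the increment of $M$ over $[s_j,s_{j+1}]$ can contribute.

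Fix $t=\tau+i\Delta$, and let $I$ index the $l$ returns in $[t-\Delta,t]$. Then
$$k\,[\hat\nu(t)-\hat\nu(t-\Delta)]=\sum_{j\in I}(R_j-R_{j-k})=A_1+A_2+O_2(lW),$$
where
$$A_1:=\sum_{j\in I}(D_j-D_{j-k}),\qquad A_2:=\sum_{j\in I}\big(M(s_j)-M(s_{j-k})\big).$$
We have $A_1=O_2(\sqrt l)$, $A_2=O_2(l\sqrt W)$ and $E[A_1A_2]=O(l^2\delta)$.

The sets $I$ and $I-k$ are disjoint because $l\le k$. Also, $s\mapsto E[\nu(s)^2]$ is Lipschitz by Itô's formula. Hence
$$E[A_1^2]=\frac4\delta\int_{t-\Delta}^tE[\nu(s)^2]\,ds+O(lW).$$
All the other terms in the expected square are $O(l^2W)$. Dividing by $k^2$ gives
$$E\big[(\hat\nu(t)-\hat\nu(t-\Delta))^2\big]=\frac{4\delta}{W^2}\int_{t-\Delta}^tE[\nu(s)^2]\,ds+O(\Delta^2/W).$$
Sum over the $h/\Delta$ values of $i$ and subtract $E[\Xi]$. ∎

### Lemma 2

For $x\in[0,1]$ we have $\Lambda_r(x)=\lambda_r\prod_{s\ne r}(1-x/s)$, so $|\bar\lambda_r|\le|\lambda_r|$. We split the product $|\lambda_r|=\prod_{s\ne r}|1-r/s|^{-1}$ into two parts.

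**I) The squares.** By Euler's product for the sine, $\prod_{j\ge1,\,j^2\ne r}|1-r/j^2|$ equals $1/2$ if $r$ is a square, and $|\sin\pi\sqrt r|/(\pi\sqrt r)$ otherwise. In the second case $\operatorname{dist}(\sqrt r,\mathbb Z)\ge1/(3\sqrt r)$. So the product is always at least $1/(5r)$.

Since $r\le J^2$, we also have $0<\prod_{j>J}(1-r/j^2)\le\exp(-r/(2J))$. The squares in $\mathcal R_J$ therefore contribute at most $5r\exp(-r/(2J))$ to $|\lambda_r|$.

**II) The other nodes.** These have the form $s=2\cdot4^i$.

- Those with $s\ge2r$ contribute at most $\prod_{i\ge0}(1-4^{-i}/2)^{-1}\le3$.
- At most one lies in $(r/2,2r)$, and it contributes at most $2r$.
- Each $s\le r/2$ belongs to $\mathcal R_J$ and contributes at most $2s/r\le1$. If $r\ge4^j$, the first $j$ of them together contribute at most $C_jr^{-j}$.

Thus $|\lambda_r|\le C_jr^{2-j}\exp(-r/(2J))$ for every $j$ and $r$. The choice $j=m+4$ gives the first bound. The choice $j=4$, together with $r^m\exp(-r/(2J))\le m!\,(2J)^m$, gives the second. ∎

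### Theorem 2

For a scale $r$, put $e:=r\ell\delta$ and $w:=rW=4ke$. A superscript $0$ marks a quantity computed from $p$ in place of $\tilde p$.

**I) Structure of the estimator.** The statistics $\bar p_r(t)$, $Y_r(t)$, $\hat\nu_r(t)$ and $U_r(t)$ use prices in $(t-e,t]$, $(t-4e,t]$, $(t-w,t]$ and $(t-4w,t]$, respectively. The condition $5J^2W\le\tau$ keeps all these times in $[0,T]$.

The two factors of each nested product use disjoint sets of observations, so they are independent given $\mathcal F_T$. Hence
$$E[Y_r(t)\mid\mathcal F_T]=Y_r^0(t),\qquad E[U_r(t)\mid\mathcal F_T]=U_r^0(t). \tag{6}$$

Next we use the identity
$$2(x_4-x_1)(x_3-x_2)=(x_4-x_2)^2+(x_3-x_1)^2-(x_4-x_3)^2-(x_2-x_1)^2. \tag{7}$$
It expresses $Y_r^0(t)$ as $(2e)^{-1}$ times an average of signed sums of four squared returns. The mean lengths of these four returns are $2e,2e,e,e$. Thus $Y_r^0(t)$ is a combination of terms $R(u,u')$ whose weights have sum $1$ and absolute sum at most $3$. Averaging over the $k$ blocks gives
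$$\hat\nu_r^0(t)=\int R(t-wx_1,t-wx_2)\,\pi_0(dx).$$
Here $\pi_0$ is a signed measure on $\{1>x_1>x_2\ge0\}$, with mass $1$ and total variation at most $3$. It depends on $k$ and $\ell$, but not on $t$ or $r$.

Let $\pi_i$ be the translate of $\pi_0$ by $(i,i)$, and put
$$\Pi:=\pi_1\otimes\pi_0-\pi_2\otimes\pi_0-\pi_3\otimes\pi_1+\pi_3\otimes\pi_2 .$$
Writing $\mathbf 1$ for a vector of ones, (6) gives
$$E[U_r(t)]=\frac1{rW}\int\Gamma(t\mathbf 1-rWx)\,\Pi(dx). \tag{8}$$
The measure $\Pi$ is carried by $[0,4]^4$ and has total variation at most $36$. Moreover,
$$\int\Pi(dx)=0,\qquad\int x\,\Pi(dx)=(-1,-1,1,1). \tag{9}$$

**II) Proof of (b).** Put $\phi(t):=E[\xi(t)]$. We first show that
$$\phi(t)=(\partial_1+\partial_2-\partial_3-\partial_4)G(t\mathbf 1). \tag{10}$$
Let $s<s+y<t<T$. By Lemma 3(i), $\Gamma(s,s+y,t,t+y')$ tends to $E\big[R(s,s+y)\,E_{s+y}[\nu(t)]\big]$ as $y'\downarrow0$.

Now let $y\downarrow0$. Then $R(s,s+y)$ stays bounded in $L^2$, while $E_{s+y}[\nu(t)]\to E_s[\nu(t)]$ and $E_s[R(s,s+y)]\to\nu(s)$ in $L^2$. So the iterated limit is $E[\nu(s)\nu(t)]$. By Assumption 3 and continuity,
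$$E[\nu(s)\nu(t)]=G(s,s,t,t)+O((t-s)^2),\qquad0\le s\le t\le T.$$
Expanding $E[(\nu(t)-\nu(s))^2]$ now gives
$$\int_s^t\phi=G(t\mathbf 1)-2G(s,s,t,t)+G(s\mathbf 1)+O((t-s)^{3/2}).$$
Divide by $t-s$ and let $s\uparrow t$ to obtain (10). In particular, $|\phi^{(m)}|\le4^{m+1}L$.

In (8), replace $\Gamma$ by the Taylor polynomial of $G$ of degree $m$ at $t\mathbf 1$. The integrand changes by at most $2L(16rW)^{m+1}/(m+1)!$. By (9) and (10),
$$|E[U_r(t)]-P_t(r)|\le C_*L\,(16rW)^m/m!,$$
where $P_t$ is a polynomial of degree at most $m-1$ with $P_t(0)=\phi(t)$. Put $\Sigma_m:=\sum_r|\lambda_r|r^m$, so that $\Sigma_m\ge1$. The first identity in (3) yields
$$\Big|\sum_r\lambda_rE[U_r(t)]-\phi(t)\Big|\le C_*L\,(16W)^m\,\Sigma_m/m!. \tag{11}$$

Apply the second identity in (3) to the Taylor polynomial of $x\mapsto\phi(t-x\delta)$ of degree $m-1$. Since $4\delta\le W$,
$$\Big|\sum_{r'}\bar\lambda_{r'}\phi(t-r'\delta)-\frac1\delta\int_{t-\delta}^t\phi\Big|\le8L\,W^m\,\Sigma_m/m!. \tag{12}$$
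By Lemma 2, $\sum_{r'}|\bar\lambda_{r'}|$ is bounded by an absolute constant. Combining (11) and (12) and summing over $i$, we get
$$|E[\widehat\Xi-\Xi]|\le C_*\,hL\,(16W)^m\,\Sigma_m/m!.$$
Lemma 2 now gives (b).

**III) Local estimates.** Fix $r$ and $t$. Put $s:=t-4w$ and $s_j:=s+4je$. For $1\le j\le4k$, let
$$D_j:=Y_r^0(s_j)-E_{s_{j-1}}[Y_r^0(s_j)].$$
By (7) and Lemma 3,
$$Y_r^0(s_j)=\nu(s_{j-1})+D_j+O_4(e),\qquad D_j=O_4(1),\qquad E_s[D_j(M(s_i)-M(s))]=O_2(e)$$
for all $i$ and $j$. For $i=1,\dots,4$, it follows that
$$\hat\nu_r^0(s+iw)=\nu(s)+\bar D_i+\bar M_i+O_4(w),$$
where $\bar D_i$ and $\bar M_i$ are the averages of $D_j$ and of $M(s_{j-1})-M(s)$ over $(i-1)k<j\le ik$.

Burkholder's inequality gives $\bar D_i=O_4(k^{-1/2})$ and $\bar M_i=O_4(\sqrt w)$. Each factor of $wU_r^0(t)$ is therefore $O_4(\sqrt w+k^{-1/2})$, and
$$U_r^0(t)=O_2\big(1+(kw)^{-1}\big). \tag{13}$$

Now expand $wE_s[U_r^0(t)]$.

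- The products $\bar D_i\bar D_{i'}$ contribute zero, because only pairs with $i\ne i'$ occur.
- The products $\bar D_i\bar M_{i'}$ contribute $O_2(e)=O_2(w/k)$.
- The terms containing a remainder contribute $O_2(w(\sqrt w+k^{-1/2}))$.
- The term $E_s[(\bar M_4-\bar M_1)(\bar M_3-\bar M_2)]$ is an average of quantities $E_s\int_u^{u'}\xi$, over subintervals of $[s,t]$ with mean length $w$. It equals $w\xi(s)+O_2(w^{3/2})$.

Thus
$$E_s[U_r^0(t)]=\xi(s)+O_2(\sqrt w+k^{-1/2}). \tag{14}$$

For the noise, we use that independent variables $X,X'$ satisfy
$$\operatorname{Var}(XX')=\operatorname{Var}X\operatorname{Var}X'+(EX)^2\operatorname{Var}X'+(EX')^2\operatorname{Var}X,$$
and we apply this given $\mathcal F_T$. Each factor of $eY_r$ has conditional mean $O_4(\sqrt e)$ and conditional variance at most $2\omega^2/\ell\le2e$. Hence $\operatorname{Var}(Y_r\mid\mathcal F_T)=O_2(1)$ and $\operatorname{Var}(\hat\nu_r\mid\mathcal F_T)=O_2(1/k)$. A second application of the identity gives
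$$U_r(t)-U_r^0(t)=O_2\big(1+(kw)^{-1}\big). \tag{15}$$

**IV) Proof of (a).** Decompose
$$U_r(t)=\big[U_r(t)-U_r^0(t)\big]+\big[U_r^0(t)-E_{t-4w}U_r^0(t)\big]+E_{t-4w}U_r^0(t).$$
Each of the two bracketed processes is centered, and is uncorrelated at lags of at least $4w$. By (13) and (15), $\delta$ times its sum over $N$ consecutive grid points has variance at most
$$Cw\big(1+(kw)^{-1}\big)^2\le C\big(w+k^{-2}w^{-1}\big).$$
For the last term we use (14), the Hölder condition on $\xi$, and the inequality $2/k\le w+k^{-2}w^{-1}$. This gives
$$\Big\|\delta\sum_{i=1}^NU_r(\tau+(i-r')\delta)-\Xi\Big\|_2^2\le C\big(w+r'\delta+k^{-2}w^{-1}\big)\le C\,rr'\big(W+k^{-2}W^{-1}\big).$$
Both families of weights sum to one. By Minkowski's inequality and Lemma 2 with $m=1$,
$$E[(\widehat\Xi-\Xi)^2]\le C(W+k^{-2}W^{-1}).$$
Finally, $1/k=4\ell\delta/W\le8\varepsilon/W$. ∎

### Auxiliary results for the lower bounds

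In both lower bounds, $p(0)=0$, $\mu=0$, and $B$ is independent of $\nu$. We take $\eta(0)=0$ and let the other noise variables be i.i.d. $N(0,\omega^2)$.

Put $n:=T/\delta$, $I_i:=[(i-1)\delta,i\delta]$ and $v_i:=\delta^{-1}\int_{I_i}\nu$. The data are equivalent to the vector $y\in\mathbb R^n$ of observed returns divided by $\sqrt\delta$. Given $\nu$, this vector has a centered Gaussian density $g_v$, whose covariance $\Sigma(v)$ satisfies
$$x^\top\Sigma(v)x=\sum_{i=1}^nv_ix_i^2+\frac{\omega^2}\delta\sum_{i=1}^n(x_i-x_{i+1})^2,\qquad x_{n+1}:=0 .$$
For an array $b$ indexed by $\{1,\dots,n\}^j$, let $|b|$ be its Euclidean norm, and let $\partial_b:=\sum b_{i_1\dots i_j}\partial_{v_{i_1}}\cdots\partial_{v_{i_j}}$.

**Lemma 4.** *Let $\min_iv_i\ge\underline v>0$ and $j\ge1$. Then $\int\partial_bg_v=0$ and*
$$\|\partial_bg_v/g_v\|_{L^2(g_v)}\le j!\,\iota^{j/2}\,|b|,\qquad\iota:=C\delta/\varepsilon,$$
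*where $C$ depends only on $\underline v$.*

*Proof.* Let $P:=\Sigma(v)^{-1}$. For every $x$ and $i$,
$$x_i^2=\sum_{i'\ge i}(x_{i'}^2-x_{i'+1}^2)\le2|x|\Big(\sum_{i'}(x_{i'}-x_{i'+1})^2\Big)^{1/2}.$$
Hence $x^\top\Sigma(v)x\ge c\max\{1,\omega/\sqrt\delta\}\,x_i^2$, that is, $P_{ii}\le C\delta/\varepsilon$. The row sums of the symmetric matrix $(P_{ii'}^2)$ are $(P^2)_{ii}\le P_{ii}/\underline v$. Its operator norm is therefore at most $\iota$.

Let $z_i$ be the $i$-th column of $P^{1/2}$. The heat equation gives $\partial_{v_i}g_v=\frac12\partial_{y_i}^2g_v$. So $\partial_bg_v/g_v$ is $2^{-j}$ times the Hermite polynomial of degree $2j$, in the standard normal vector $P^{1/2}y$, with coefficient tensor
$$\sum b_{i_1\dots i_j}\,z_{i_1}^{\otimes2}\otimes\dots\otimes z_{i_j}^{\otimes2}.$$
Such a polynomial is centered, and its $L^2$ norm is at most $\sqrt{(2j)!}$ times the norm of the tensor. The Gram matrix of the $z_i^{\otimes2}$ is $(P_{ii'}^2)$, so the tensor has norm at most $\iota^{j/2}|b|$. Finally, $2^{-j}\sqrt{(2j)!}\le j!$. ∎

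We also need a Fejér-type polynomial. With $T_q$ the Chebyshev polynomial of degree $q$, put
$$\chi_q(x):=\frac{1-T_q(1-2x)}{2q^2x},\qquad\text{so that}\qquad\chi_q(\sin^2\varphi)=\Big(\frac{\sin q\varphi}{q\sin\varphi}\Big)^2 .$$
It has degree $q-1$ and satisfies
$$\chi_q(0)=1,\qquad\chi_q'(0)=-\frac{q^2-1}3,\qquad0\le\chi_q(x)\le\min\Big\{1,\frac1{q^2x}\Big\}\ \text{ on }(0,1]. \tag{16}$$
All its zeros are positive, so its coefficients alternate in sign. Their absolute sum is thus $\chi_q(-1)\le6^q$.

### Theorem 3

We take $C_0\ge1$. For large $N$ we have $\varepsilon\le\sqrt\delta$. Hence $Q\ge\varepsilon^{-1/4}\to\infty$ and $n\le TQ^8$.

**I) Upper bound.** The admissible values of $W$ are spaced by $4\ell\delta\le8\varepsilon$, and $Q^{-2}\ge\varepsilon^{2/3}$. So, for a constant $A\ge1$ and large $N$, we can choose $W\in[AQ^{-2},2AQ^{-2}]$.

Since $\varepsilon^2Q^6=V$ and $Q^{-2}\le C_0^{-4/3}V$, Theorem 2(a) bounds the MSE by $C(2AC_0^{-4/3}+A^{-3})V$. This is at most $V$ if first $A$ and then $C_0$ are chosen large.

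By Lemma 1 and Theorem 2(b) with $m=J=J^*$, the bias is at most
$$C_*h\,(32LJ^*W)^{J^*}\le C_*h\,(7L\tau/J^*)^{J^*}.$$
As $J^*\asymp Q$, the upper bound follows.

**II) Expansion in $\gamma$.** Let $S$ have MSE at most $V$, and absolute bias at most $b_0\in(0,1]$, in all the models (4). In these models $E[\Xi]=\alpha\gamma^2h$ and
$$\nu(t)-\alpha=\gamma\int_0^t\exp(-\theta(t-s))\sqrt{\nu(s)}\,dZ(s).$$
Hence $\nu(t)-\alpha$ is centered and $O_6(\gamma)$, with covariance function $\alpha\gamma^2\mathcal K_\theta$, where
$$\mathcal K_\theta(s,t):=\frac{\exp(-\theta|t-s|)-\exp(-\theta(t+s))}{2\theta}.$$
Put $u:=v-\alpha\mathbf 1$. Then $E[u]=0$ and $|u|=O_6(\gamma\sqrt n)$.

As $\gamma\to0$, we have $\Xi\to0$ in $L^2$, and the law of the data tends to $g:=g_{\alpha\mathbf 1}$ in total variation. Truncating $S^2$ and passing to the limit gives $\int S^2g\le V$.

Define
$$f(v):=\int S\,g_v,\qquad F_j(u):=\frac1{j!}\int S\;\partial_{u^{\otimes j}}g_v\big|_{v=\alpha\mathbf 1}.$$
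By Lemma 4, $|F_j(u)|\le\sqrt V(\sqrt\iota\,|u|)^j$, and $\iota\le C$.

Suppose that $|u|$ is below a small constant. Then the Taylor series of $g_{\alpha\mathbf 1+u}/g$ converges pointwise, by analyticity, and in $L^2(g)$, by Lemma 4. So $f(v)=\sum_jF_j(u)$ for such $u$. It follows that, for all $u$,
$$|f(v)-F_0-F_1(u)-F_2(u)|\le C|u|^3\,(1+|f(v)|),$$
since for $|u|$ above the small constant this follows from the bounds on $F_0,F_1,F_2$.

We have $E[f(v)^2]\le E[S^2]\le C$. Taking expectations and using the Cauchy–Schwarz inequality, we obtain
$$E[S]=F_0+\alpha\gamma^2\,\mathcal I(\mathcal K_\theta)+O(\gamma^3n^{3/2}). \tag{17}$$
Here $\mathcal I(\mathcal K):=\frac12\int S\,\partial_{\bar{\mathcal K}}g_v|_{v=\alpha\mathbf 1}$, and $\bar{\mathcal K}_{ij}$ is the mean of $\mathcal K$ over $I_i\times I_j$.

The functional $\mathcal I$ is linear and does not depend on $\theta$ or $\gamma$. Since $|\bar{\mathcal K}|\le\delta^{-1}\|\mathcal K\|_{L^2([0,T]^2)}$, Lemma 4 gives
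$$|\mathcal I(\mathcal K)|\le C\sqrt V\,\varepsilon^{-1}\|\mathcal K\|_{L^2}=CQ^3\|\mathcal K\|_{L^2}. \tag{18}$$
Letting $\gamma\to0$ in (17) shows that $|F_0|\le b_0$. The choice $\gamma=\gamma_1b_0^{1/3}n^{-1/2}$ then yields
$$|\mathcal I(\mathcal K_\theta)-h|\le Cn\,b_0^{1/3}\qquad\text{for all }\theta\in[\theta_0,\theta_1]. \tag{19}$$

**III) Combining the values of $\theta$.** For an integer $q\ge2$, put $\sigma:=(\theta_1-\theta_0)/q$. For $0\le t\le2T$, put
$$x(t):=\frac{1-\exp(-\sigma t)}{2T\sigma},\qquad\psi(t):=\exp(-\theta_0t)\,\chi_q(x(t)).$$
Then $ct\le x(t)\le1$, so (16) gives $\|\psi\|_{L^2[0,2T]}\le C/q$. Expanding $\chi_q$, we get
$$\psi(t)=\sum_{j=0}^{q-1}a_j\exp(-\theta^{(j)}t),\qquad\theta^{(j)}:=\theta_0+j\sigma\in[\theta_0,\theta_1],\qquad\sum_j|a_j|\le(Cq)^q .$$
The kernel
$$\mathcal K(s,t):=\sum_j2\theta^{(j)}a_j\,\mathcal K_{\theta^{(j)}}(s,t)=\psi(|t-s|)-\psi(t+s)$$
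has $L^2$ norm at most $C/q$. On the other hand,
$$\sum_j2\theta^{(j)}a_j=-2\psi'(0)\ge\frac{q^2-1}{3T}.$$
Apply (18) to $\mathcal K$ and (19) to each of its terms. This gives
$$\frac{h(q^2-1)}{3T}\le\frac{CQ^3}{q}+(Cq)^q\,n\,b_0^{1/3}.$$
Take $q=\lceil A'Q\rceil$, with the constant $A'$ so large that the first term on the right is at most half the left side. Then
$$b_0\ge c\,n^{-3}(Cq)^{-3q}\ge\exp(-CQ\log Q).\qquad∎$$

### Theorem 4

**I) Upper bound.** Choose $W\asymp Q^{-2}$ as in the proof of Theorem 3, so that the MSE is at most $V$. Put $A_1:=\max\{32,5/\tau\}$, and let $J=m$ attain the minimum in $\Psi(A_1W)$. Then $5J^2W\le\tau$, and Theorem 2(b) bounds the bias by $C_*h\,\Psi(A_1W)$.

**II) A family of models.** Let $q\ge1$ be an integer. Put $w:=q^{-2}$ and $\psi(t):=\chi_q(t/T)^2$.

We use V. A. Markov's inequality (see Borwein and Erdélyi (1995)) in the following form. A polynomial $P$ of degree at most $d$ satisfies
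$$\sup_{[0,1]}|P^{(j)}|\le\frac{(2d^2)^j}{j!}\sup_{[0,1]}|P|. \tag{20}$$
By (16) and (20), on $[0,T]$ we have
$$0\le\psi\le1,\qquad\int_0^T\psi\le Cw,\qquad\int_0^T(\psi')^2\le Cq^4\int_0^T\psi\le C/w .$$
Let $B,Z,Z'$ be independent Brownian motions. For $0\le\vartheta\le w$, put
$$H_t:=\int_0^t\psi(t-s)\,dZ'_s,\qquad X_t:=Z_t+\sqrt\vartheta\,H_t,\qquad\nu(t):=1+X_t^2 .$$
The process $X$ has quadratic variation $(1+\vartheta)t$. Its drift is centered Gaussian, with variance at most $C\vartheta/w\le C$. So Assumption 1 holds with a constant $K_0$ depending only on $T$, with $\zeta=0$ and $\xi=4(1+\vartheta)X^2$. Since $E[X_t^2]\ge t$, with equality for $\vartheta=0$,
$$E_\vartheta[\Xi]-E_0[\Xi]\ge4\tau h\,\vartheta. \tag{21}$$
Here and below, $E_\vartheta$ denotes the expectation in the model with parameter $\vartheta$.

The covariance of $H$ is $\varrho(s,t)=\int_0^{s\wedge t}\psi(s-y)\psi(t-y)\,dy$. It satisfies $0\le\varrho\le Cw$ and $\iint\varrho\le Cw^2$, so
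$$\iint_{[0,T]^2}\varrho^2\le Cw^3. \tag{22}$$

**III) Membership of the class.** On the triangle $0\le s\le t\le T$,
$$\mathcal C_\vartheta(s,t):=E_\vartheta[\nu(s)\nu(t)]=\big(1+s+\vartheta\varrho(s,s)\big)\big(1+t+\vartheta\varrho(t,t)\big)+2\big(s+\vartheta\varrho(s,t)\big)^2 .$$
The derivatives of $\mathcal C_0$ of order at least two are bounded by $4$. The difference $\mathcal C_\vartheta-\mathcal C_0$ is a polynomial of degree at most $8q$, bounded by $C\vartheta w$ on the triangle.

Every point $z$ of the triangle has a barycentric coordinate of at least $1/3$, say for the vertex $z_0$. If $z_1,z_2$ are the other vertices, the parallelogram at $z$ with edges $(z_1-z_0)/6$ and $(z_2-z_0)/6$ lies in the triangle. Apply (20) along both edges. The partial derivatives of $\mathcal C_\vartheta-\mathcal C_0$ of order $m+1$ are then bounded by
$$C\vartheta w\,\frac{(C/w)^{m+1}}{(m+1)!}\le\vartheta\Big(\frac{A_2}{mw}\Big)^m,$$
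for a constant $A_2\ge64$ depending only on $T$. They vanish unless $m<8q\le(A_2/w)^{1/2}$.

Put $\bar\vartheta:=\Psi(w/A_2)/L_1$, and note that $\bar\vartheta\le w$. For $\vartheta\le\bar\vartheta$, the derivatives of $\mathcal C_\vartheta$ of order $m+1$ are at most $4+L_m/L_1\le L_m$. The same bounds hold for
$$\Gamma=\int_0^1\!\!\int_0^1\mathcal C_\vartheta\big((1-x)t_1+xt_2,\ (1-x')t_3+x't_4\big)\,dx\,dx' .$$
Hence the models with $0\le\vartheta\le\bar\vartheta$ belong to $\mathcal P(K,\mathbf L)$.

**IV) Change in the mean of an estimator.** Let $S$ have MSE at most $V$ in these models. Let $S^z$ and $\Xi^z$ be the truncations of $S$ and $\Xi$ to $[-z,z]$, and put $f(v):=\int S^zg_v$. By Lemma 4, $f$ has bounded derivatives of every order on $[1,\infty)^n$.

For $\vartheta>0$, differentiation and then Gaussian integration by parts in $H$ give
$$\frac d{d\vartheta}E_\vartheta[S^z]=\frac1{\delta\sqrt\vartheta}\sum_i\int_{I_i}E\big[\partial_{v_i}f(v)\,X_sH_s\big]\,ds=E\big[\partial_bf(v)+\partial_{b'}f(v)\big],$$
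where
$$b_i:=\frac1\delta\int_{I_i}\varrho(s,s)\,ds,\qquad b'_{ij}:=\frac2{\delta^2}\iint_{I_i\times I_j}X_sX_t\,\varrho(s,t)\,ds\,dt .$$
We have $|b|^2\le Cw^2/\delta$ and, by (22), $E|b'|^2\le Cw^3/\delta^2$.

The derivatives of $g_v$ integrate to zero, and $\Xi^z$ is a function of $X$. Given $X$, we may therefore replace $S^z$ by $S^z-\Xi^z$ in $\partial_bf$ and $\partial_{b'}f$. Since $|S^z-\Xi^z|\le|S-\Xi|$, Lemma 4 and the Cauchy–Schwarz inequality give
$$\Big|\frac d{d\vartheta}E_\vartheta[S^z]\Big|\le C\sqrt V\Big(\frac w{\sqrt\varepsilon}+\frac{w^{3/2}}\varepsilon\Big).$$

Take $q=\lceil A_3Q\rceil$. The right side is then at most $C\big(A_3^{-2}(V\varepsilon)^{1/6}+A_3^{-3}\big)$, which is below $2\tau h$ for a large constant $A_3$. Integrating over $[0,\bar\vartheta]$ and letting $z\to\infty$, we obtain
$$|E_{\bar\vartheta}[S]-E_0[S]|\le2\tau h\,\bar\vartheta .$$
By (21), the absolute bias of $S$ is at least $\tau h\bar\vartheta$ at $\vartheta=0$ or at $\vartheta=\bar\vartheta$. Since $w\ge cQ^{-2}$, this is at least $c\,\Psi(cQ^{-2})$. ∎
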